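# Sharp Trade-Off Guarantees for Optimization-Based Secondary Voltage Control in Decoupled Inductive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secondary controller of Khatana, Chakraborty and Salapaka coordinates $n$ distributed energy resources (DERs) through one scalar and uses no network data. This article asks how much it loses against a dispatcher who knows the network and sets all $n$ voltages. We answer in their model, which has lossless lines, inductive impedance loads and reactive powers independent of the angles. The voltage equations are not linearized. With gains common to all DERs, no dispatch reduces both the voltage spread and the reactive power sharing error of a steady state by a factor of three, and three is best possible. We then modify the controller, keeping its single scalar and its sampling scheme. With exact consensus, the modified voltage loop converges from every initial state, on every network and for every sampling schedule. Its limit meets a prescribed sharing tolerance with at most twice the least voltage spread that the tolerance allows. For every positive tolerance, the factor two is optimal among all controllers, including centralized ones, whose steady states are determined by voltage and reactive power measurements alone.

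## I. Introduction

Grid-forming DERs are expected to hold their voltages near the nominal value and to share reactive load in proportion to their ratings. These goals conflict, because reactive power moves between buses only when their voltages differ [3]. The sampled-data controller analyzed in [1], which builds on [2], handles the conflict with two gains and one scalar signal agreed by distributed optimization. Theorem 3 of [1] treats two extreme tunings, one for each goal.

This paper studies the quality of the compromises in between. The agreement constraint leaves one control signal where a dispatcher would have $n$. It is not evident that the resulting steady states stay within any fixed factor of the best compromises as the network grows.

Earlier work describes the conflict without bounding this loss. The controller of [3] can be tuned between the two goals. Quadratic droop control minimizes a combination of reactive losses and voltage deviations, and its sharing behavior is characterized in [4] as a function of the gains. Steady-state identities for several controllers appear in [5], and the designs in [6], [7] pursue sharing under hard voltage limits. The closest impossibility result is [8], where purely local controllers fail to find a feasible voltage profile that networked controllers with line data can reach. Comparing a controller that has limited model information with a fully informed one follows [9]. To our knowledge, no network-independent approximation ratio is known for the conflict between voltage regulation and sharing.

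Within the model of [1], we establish that i) with common gains, the controller of [1] can match every dispatch up to factors $k_V$ in voltage spread and $k_Q$ in sharing error exactly when $2/k_V+1/k_Q\le1$, ii) a modified controller converges globally and attains $(k_V,k_Q)=(2,1)$, iii) sharing equally until a voltage limit is reached can be arbitrarily far from optimal, and iv) no model-free controller, as defined in Section III-C, attains $k_V<2$ with $k_Q=1$. All lower bounds use radial networks of equally rated DERs.

Several ingredients are classical. The comparison of extremal ratios comes from nonlinear Perron–Frobenius theory [10], and monotonicity of voltage dynamics is exploited in [11]. The linearization of Theorem 1 is a resolvent estimate of the kind used for $K$-functionals [12]. The convergence proof uses the fluctuation method [13]. At steady state, the modified controller obeys the switching rule between voltage-controlled and reactive-limited buses that is familiar from power flow studies.

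## II. Control Setup

A *network* is a connected graph of $n$ grid-forming DERs with line susceptance magnitudes $b_{ij}=b_{ji}\ge0$, shunt susceptance magnitudes $b_i>0$ and droop coefficients $r_i>0$. The nominal voltage is $1$. A *profile* is a vector $V\in\mathbb R^n_{>0}$. As in [1], its reactive powers and per-unitized *loadings* are

$$
Q_i(V)=b_iV_i^2+\sum_j b_{ij}V_i(V_i-V_j),\qquad q_i(V):=r_iQ_i(V).\tag{1}
$$

Note that $q(\lambda V)=\lambda^2q(V)$ for $\lambda>0$.

We consider the controller of [1] with gains $\beta_V,\beta_Q>-1$ common to all DERs, as in both tunings proposed there. Let $\tilde\beta_V:=1+\beta_V$ and $\tilde\beta_Q:=1+\beta_Q$, and let $\overline Q_i$ be the low-pass filtered value of $Q_i$. The voltages satisfy

$$
\tilde\beta_V(V_i-1)+\tilde\beta_Q r_i\overline Q_i=u.\tag{2}
$$

The sampling instants are $t_0=0$ and $t_{s+1}=t_s+\Delta_s+\Delta$, with $\Delta_s\ge0$ and $\Delta>0$. The common signal is held and then ramped:

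$$
u(t)=u(t_s)+\frac{\max\{t-t_s-\Delta_s,0\}}{\Delta}\,\bigl(x_s-u(t_s)\bigr),\qquad t\in[t_s,t_{s+1}].\tag{3}
$$

The target is computed from the measurements at $t_s$:

$$
\begin{aligned}
x_s:=\arg\min_x\ &\sum_i(x-\alpha_i)^2,\qquad \alpha_i:=\tilde\beta_Q(1-V_i)-\beta_Vr_i\overline Q_i,\\
\text{subject to }\ &|x-\tilde\beta_Qr_i\overline Q_i+\beta_V(1-V_i)|\le V_\Delta\quad\forall i.
\end{aligned}\tag{4}
$$

Optimization problems are taken to be solved exactly. A *steady state* is a constant closed-loop solution with positive voltages. By (2), it satisfies

$$
V_i+\kappa\, q_i(V)\ \text{ is independent of } i,\qquad \kappa:=\tilde\beta_Q/\tilde\beta_V>0.\tag{5}
$$

Under (5), the smallest loading occurs at a bus of largest voltage. By (1), all loadings are therefore positive.

For $x\in\mathbb R^n$ let $\operatorname{mid}x:=(x_{\max}+x_{\min})/2$. For positive $x$ let

$$
\rho(x):=\frac{x_{\max}}{x_{\min}},\qquad \operatorname{sp}(x):=\frac{x_{\max}-x_{\min}}{x_{\max}+x_{\min}}=\frac{\rho(x)-1}{\rho(x)+1}.
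$$

Thus $\operatorname{sp}(x)=0.05$ means that the entries span $\pm5\%$ around their midpoint. The *voltage spread* and the *sharing error* of a profile are

$$
S(V):=\operatorname{sp}(V),\qquad E(V):=\operatorname{sp}(q(V)),
$$

with $E(V):=1$ if some loading is not positive. Both are unchanged when $V$ is scaled. Given a sharing tolerance $\epsilon\in[0,1)$, the best spread available to a fully informed dispatcher is

$$
S^\star(\epsilon):=\inf\{S(W):E(W)\le\epsilon\}.
$$

## III. Trade-Off and Stability Analysis

### A. Analysis of the Common-Gain Controller

We first show that each steady state limits what any other profile can achieve.

**Theorem 1.** *Let $V$ be a steady state of (1)–(4) with $S(V)>0$. Then $E(V)>0$, and every profile $W$ on the same network satisfies*

$$
2\,\frac{S(W)}{S(V)}+\frac{E(W)}{E(V)}>1.\tag{6}
$$

*In particular, no profile has both $S(W)\le S(V)/3$ and $E(W)\le E(V)/3$.*

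*Proof.* Write $S:=S(V)$, $E:=E(V)$ and $\sigma:=S(W)$. By (5), $0<E<1$. The claim is immediate if $\sigma>S/2$ or $E(W)=1$, so assume neither holds. Put $E_0:=E(1-2\sigma/S)\ge0$. We must show that $E(W)>E_0$.

Let $v_i:=V_i/\operatorname{mid}V$ and $p_i:=q_i(V)/\operatorname{mid}q(V)$. Their extreme values are $1\pm S$ and $1\pm E$, so (5) gives

$$
p_i=1-\frac ES\,(v_i-1).
$$

Take the buses $m,l$ of Lemma 2, and let $\lambda:=(1+S)/(1+\sigma)>1$. Then

$$
v_l\le(1-S)\frac{1+\sigma}{1-\sigma}\le1-S+2\sigma,\qquad 
v_m\ge(1+S)\frac{1-\sigma}{1+\sigma}=1+S-2\sigma\lambda.
$$

Hence $p_l\ge1+E_0$ and $p_m\le1-E+2\sigma\lambda E/S\le\lambda(1-E_0)$. Since $\rho(V)/\rho(W)\ge\lambda$, Lemma 2 yields

$$
\rho(q(W))\ge\lambda^2\,\frac{p_l}{p_m}\ge\lambda\,\frac{1+E_0}{1-E_0}>\frac{1+E_0}{1-E_0}.
$$

This is $E(W)>E_0$. ∎

The next result shows that (6) captures exactly what tuning can achieve.

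**Theorem 2.** *For $k_V,k_Q>0$, the following are equivalent.*

*i) For every network and every profile $W$ with $S(W),E(W)>0$, there are common gains, a band $V_\Delta$ and a steady state $V$ of (1)–(4) with $S(V)\le k_VS(W)$ and $E(V)\le k_QE(W)$.*

*ii) $2/k_V+1/k_Q\le1$.*

*When ii) holds, the gains can be chosen with $\beta_V+\beta_Q=-1$.*

*Proof.* **Step 1: Every ratio $S/E$ occurs.** For $\kappa>0$, the function

$$
\frac\kappa2\sum_iQ_i(V)+\sum_i\frac{V_i-\log V_i}{r_i}
$$

has a positive definite Hessian and compact sublevel sets in $\mathbb R^n_{>0}$. Its unique critical point solves $V+\kappa q(V)=\mathbf 1$ and depends continuously on $\kappa$ by the implicit function theorem. This solution satisfies (5), so $q(V)>0$ and $V<\mathbf 1$. Moreover,

$$
S(V)=\theta(\kappa)E(V),\qquad \theta(\kappa):=\frac{\kappa\operatorname{mid}q(V)}{\operatorname{mid}V}=\frac1{\operatorname{mid}V}-1.
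$$

Lemma 1 gives $1-V_{\min}\le\kappa\max_ir_ib_i$ and $\kappa V_{\max}^2\min_ir_ib_i\le1$. Thus $\theta\to0$ as $\kappa\to0$, and $\theta\to\infty$ as $\kappa\to\infty$. Hence $\theta$ takes every positive value.

**Step 2: Realization by the controller.** Scale this profile so that its arithmetic mean is $1$. The scaled profile has the same $S$ and $E$, and satisfies (5) with some $\kappa'>0$. Choose

$$
\tilde\beta_V=\frac1{1+\kappa'},\qquad\tilde\beta_Q=\frac{\kappa'}{1+\kappa'}.
$$

Then $\beta_V+\beta_Q=-1$, and (2) holds with $\overline Q=Q(V)$ and a common $u$. Averaging (2) gives $u=\tilde\beta_Q\frac1n\sum_iq_i$. Since $-\beta_V=\tilde\beta_Q$, this is also the mean of the $\alpha_i$. At $x=u$, the constraints in (4) read $|V_i-1|\le V_\Delta$. Hence $x_s=u$, and $V$ is a steady state, whenever the band contains $V$.

**Step 3: ii) implies i).** Choose $\theta=k_VS(W)/(k_QE(W))$. If $S(V)=0$, then $E(V)=0$ and we are done. Otherwise, Theorem 1 gives

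$$
S(V)<2S(W)+\theta E(W)=\Bigl(\frac2{k_V}+\frac1{k_Q}\Bigr)k_VS(W)\le k_VS(W).
$$

Also, $E(V)=S(V)/\theta\le k_QE(W)$.

**Step 4: i) implies ii).** Use the network $\mathcal N(\eta,1,\delta)$ and the profile $W$ of Lemma 3, with $\delta=\eta^2$ and $\eta\to0$. Let $V$ be given by i), and scale it so that $\operatorname{mid}V=1$. Then $S:=S(V)\le k_V\delta$ and $E:=E(V)\le k_Q(\eta+O(\eta^2))$.

By (12), the leaves have loadings $1\mp\eta+O(\eta^2)$, so every loading is $1+O(\eta)$. The center equations in (12) then give

$$
V_{c_1}-m_1=2\delta(1+O(\eta)),\qquad m_2-V_{c_2}=2\delta(1+O(\eta)).
$$

In particular, $S,E>0$. The scaled profile satisfies (5) with $\kappa=S/(E\operatorname{mid}q(V))$. Averaging (5) over each set of leaves gives

$$
m_1-m_2=2\eta\,\frac SE\,(1+O(\eta)).
$$

These three differences add up to $V_{c_1}-V_{c_2}\le2S$. Therefore,

$$
1\ge(1-O(\eta))\Bigl(\frac{2\delta}S+\frac\eta E\Bigr)\ge(1-O(\eta))\Bigl(\frac2{k_V}+\frac1{k_Q}\Bigr).
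$$

Letting $\eta\to0$ proves ii). ∎

The factor three in Theorem 1 is therefore sharp. For $k_V=k_Q=k<3$, take a network and a profile $W$ violating i). The steady state with $\theta=S(W)/E(W)$ is then worse than $W$ by more than a factor $k$ in both measures.

Theorem 2 also excludes $k_Q=1$ for every finite $k_V$. Matching a dispatcher's sharing error can thus cost the common-gain controller an unbounded factor in voltage spread. Theorems 1 and 2 make no claim about the stability of these steady states.

### B. Analysis of a Minimax Controller

We now remove this unbounded loss. Fix a tolerance $\epsilon\in[0,1)$ and time constants $\tau_i>0$. In place of its reactive power filter, DER $i$ keeps a scalar state $z_i$ and applies

$$
\begin{aligned}
V_i&=e^{z_i+u},\qquad \hat q_i:=e^{-2u}\max\{r_iQ_i,0\},\\
\tau_i\dot z_i&=\operatorname{med}\{\,1-\epsilon-\hat q_i,\ -\log V_i,\ 1+\epsilon-\hat q_i\,\},
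\end{aligned}\tag{7}
$$

where $\operatorname{med}$ denotes the median. Each DER steers toward nominal voltage as far as the limits $1\pm\epsilon$ on $\hat q_i$ permit. The common signal still follows (3), but (4) is replaced by

$$
x_s:=\arg\min_x\max_i|x+z_i(t_s)|=-\operatorname{mid}z(t_s).\tag{8}
$$

Maximum and minimum consensus, which are already used in [2], solve (8) exactly in finitely many rounds.

**Theorem 3.** *For every network, every $\epsilon\in[0,1)$, all $\tau_i>0$, every sampling schedule and every initial state $(z(0),u(0))$, the solution of (1), (3), (7), (8) exists for all $t\ge0$ and converges to a steady state. Every steady state $V$ satisfies $V_{\max}V_{\min}=1$ and*

$$
E(V)\le\epsilon,\qquad S(V)\le2S^\star(\epsilon).
$$

*More precisely, $1/\rho(W)\le V_i\le\rho(W)$ for all $i$ and every profile $W$ with $E(W)\le\epsilon$.*

*Proof.* Put $\mu:=-u$. By homogeneity, $\hat q_i=\hat q_i(z)=\max\{q_i(e^z),0\}$, with the exponential taken componentwise. Hence

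$$
\tau_i\dot z_i=F_i(z,\mu):=\operatorname{med}\{1-\epsilon-\hat q_i(z),\ \mu-z_i,\ 1+\epsilon-\hat q_i(z)\}.
$$

The function $F_i$ is locally Lipschitz, and it is nondecreasing in $\mu$ and in each $z_j$ with $j\ne i$. It lies between the first and third entries of the median. On $[t_s,t_{s+1}]$, the value $\mu(t)$ lies between $\mu(t_s)$ and $\mu(t_{s+1})=\operatorname{mid}z(t_s)$.

**Step 1: Boundedness.** By Lemma 1, $F_i\le1+\epsilon-r_ib_ie^{2z_i}$ at a largest coordinate of $z$, and $F_i\ge1-\epsilon-r_ib_ie^{2z_i}$ at a smallest one. Thus every sufficiently large cube $[-R,R]^n$ is forward invariant, and $z$ and $\mu$ are bounded.

The ramps have fixed length, so $\mu$ is Lipschitz in time, and hence so is $\dot z$. This gives the following fact.

(F) *Along any sequence of times tending to infinity on which $z_i$ tends to its upper or lower limit, $\dot z_i$ tends to zero.*

Indeed, $z_i$ would otherwise pass that limit by a fixed amount shortly before or after infinitely many of these times.

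**Step 2: Inequalities for the upper and lower limits.** Let $\overline z,\overline\mu$ and $\underline z,\underline\mu$ be the componentwise upper and lower limits as $t\to\infty$. Choose times along which $z_i\to\overline z_i$ and $(z,\mu)$ converges. By (F), $F_i$ vanishes at the limit point. Monotonicity, together with the same argument for lower limits, gives

$$
F_i(\overline z,\overline\mu)\ge0\ge F_i(\underline z,\underline\mu)\qquad\forall i.\tag{9}
$$

Also, $\overline\mu=\limsup_s\operatorname{mid}z(t_s)\le\operatorname{mid}\overline z$, and likewise $\underline\mu\ge\operatorname{mid}\underline z$.

**Step 3: A persistent oscillation has flat extremes.** Suppose that $c:=\max_i(\overline z_i-\underline z_i)>0$, and let $i$ attain this maximum. By (9), $\hat q_i(\underline z)\ge1-\epsilon>0$ and $\hat q_i(\overline z)\le1+\epsilon$. By Lemma 1, $\hat q_i(\overline z)\ge e^{2c}\hat q_i(\underline z)$. Hence

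$$
1-\epsilon\le\hat q_i(\underline z)<\hat q_i(\overline z)\le1+\epsilon.\tag{10}
$$

The first entry of the median is thus negative at $\overline z$, and the third is positive at $\underline z$. Now (9) forces $\overline z_i\le\overline\mu$ and $\underline z_i\ge\underline\mu$. Consequently,

$$
c\le\overline\mu-\underline\mu\le\operatorname{mid}\overline z-\operatorname{mid}\underline z\le c.
$$

Equality holds throughout, so

$$
\overline\mu=\operatorname{mid}\overline z,\qquad \overline z_{\max}-\underline z_{\max}=\overline z_{\min}-\underline z_{\min}=c.
$$

An index at which $\overline z$ is largest therefore attains $c$, which gives $\overline z_{\max}\le\overline\mu=\operatorname{mid}\overline z$. It follows that $\overline z=\overline\mu\mathbf 1$ and $\underline z=(\overline\mu-c)\mathbf 1$. In particular, (10) holds for every $i$.

**Step 4: Convergence.** Continue to suppose $c>0$, and choose sampling instants along which $\operatorname{mid}z\to\overline\mu$. Since $\overline z=\overline\mu\mathbf 1$, we have $z\to\overline\mu\mathbf 1$ along these instants, and (F) gives $F_i\to0$. The first entry of the median has a negative limit by (10). Hence $\liminf\mu\ge\overline\mu$ along the same instants.

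At some sampling instant $t_s$, therefore, $\mu$ and all $z_i$ are at least $a:=\overline\mu-c/2$. Then $\mu\ge a$ on $[t_s,t_{s+1}]$. If a smallest coordinate $z_i$ were below $a$ on this interval, we would have $\mu-z_i>0$ and

$$
\hat q_i(z)\le r_ib_ie^{2z_i}<r_ib_ie^{2\overline\mu}=\hat q_i(\overline z)\le1+\epsilon,
$$

so that $\dot z_i>0$. Thus $z_{\min}$ cannot fall below $a$ on the interval. By induction, $z_{\min}\ge a$ for all later times, which contradicts $\underline z=(\overline\mu-c)\mathbf 1$.

Hence $c=0$, and $z$ converges to some $z^\infty$. Then $\mu\to\operatorname{mid}z^\infty$, and (9) shows that the limit is a steady state.

**Step 5: Performance.** At a steady state, $\mu=\operatorname{mid}z$, so $V_{\max}V_{\min}=1$. From $F_i=0$ we get $|\hat q_i-1|\le\epsilon$, and therefore $E(V)\le\epsilon$. We also get

$$
V_i>1\ \Rightarrow\ \hat q_i=1-\epsilon,\qquad V_i<1\ \Rightarrow\ \hat q_i=1+\epsilon.\tag{11}
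$$

Let $E(W)\le\epsilon$, and suppose that $V_{\max}>\rho(W)$. The buses of Lemma 2 then satisfy $V_m>1>V_l$. Lemma 2 and (11) give

$$
\rho(q(W))\ge\Bigl(\frac{\rho(V)}{\rho(W)}\Bigr)^2\frac{1+\epsilon}{1-\epsilon}>\frac{1+\epsilon}{1-\epsilon},
$$

a contradiction. Thus $V_{\max}=1/V_{\min}\le\rho(W)$, and

$$
S(V)\le\frac{\rho(W)^2-1}{\rho(W)^2+1}=\frac{2S(W)}{1+S(W)^2}\le2S(W).
$$

Taking the infimum over $W$ completes the proof. ∎

For example, suppose that some dispatch shares within $\pm10\%$ using a voltage spread of $\pm2\%$. With $\epsilon=0.1$, the controller settles within $\pm10\%$ and $\pm4\%$, whatever the size of the network.

The law (7) regulates voltage and limits loading. The opposite priority has no comparable guarantee. Call a profile *$D$-clipped* if $|V_i-1|\le D$ for all $i$ and, for some level $q_0$,

$$
q_i<q_0\ \Rightarrow\ V_i=1+D,\qquad q_i>q_0\ \Rightarrow\ V_i=1-D.
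$$

This is an idealization of sharing under voltage limits. We do not claim that it describes the equilibria of [6] or [7] exactly.

**Proposition 1.** *For all $D\in(0,1/3)$ and $\gamma>0$, there is a radial network with all $r_i=1$ on which every $D$-clipped profile has $E\ge1-\gamma$, although some profile has $S\le\gamma$ and $E\le3D+\gamma$.*

*Proof.* Use $\mathcal N(3D,K,\delta)$ and the profile $W$ of Lemma 3, with $K$ large and then $\delta$ small. The profile $W$ meets the stated bounds.

Since $(1+3D)(1-D)^2>(1-3D)(1+D)^2$, every leaf of star 2 has a higher loading than every leaf of star 1 throughout the band. In a clipped profile, then, either all leaves of star 1 are at $1+D$ or all leaves of star 2 are at $1-D$.

In the first case, $q_{c_1}\le\delta(1+D)^2$, while the leaf loadings stay away from zero. In the second, $q_{c_2}\ge(K+1)(1-D)^2$, while the leaves of star 1 have loadings at most $1$. In both cases $E\ge1-\gamma$. ∎

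### C. Analysis of Arbitrary Model-Free Controllers

Call a controller *model-free* if, for each $n$ and each choice of the $r_i$, there is a set $\mathcal Z$ such that a profile $V$ is a steady state on a network exactly when $(V,Q(V))\in\mathcal Z$.

Every time-invariant controller that reads only $V$ and $Q$, and is designed without the susceptances, has this property. Its equilibria persist when the network is replaced by another with the same $Q(V)$, whatever its internal states and communication. Both controllers above are model-free. Controllers that use line data, or that keep probing the network and never settle, are not covered by the following result.

**Theorem 4.** *Let $0<\epsilon\le\epsilon'<1$ and $k>0$. Suppose that, on every radial network with all $r_i=1$, a model-free controller has a steady state and all its steady states satisfy*

$$
E(V)\le\epsilon',\qquad S(V)\le k\,S^\star(\epsilon).
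$$

*Then*

$$
k\ge2\,\frac{(1+\epsilon)(1-\epsilon')}{(1-\epsilon)(1+\epsilon')}.
$$

*In particular, $k\ge2$ when $\epsilon'=\epsilon$.*

*Proof.* Fix $\eta\in(0,\epsilon)$, put

$$
\chi:=\frac{(1+\epsilon')(1-\eta)}{(1-\epsilon')(1+\eta)}>1,
$$

and fix $\gamma>\max\{0,1-1/(k\chi)\}$. We show that $k\chi\gamma\ge1$. Letting $\gamma$ decrease to its lower bound then gives $k\chi\ge2$, and $\eta\uparrow\epsilon$ gives the theorem. Below, $\delta\to0$ with all other parameters fixed.

**Step 1: A steady state on the test network.** On $\mathcal N(\eta,\chi,\delta)$, Lemma 3 gives $S^\star(\epsilon)\le\delta$. Let $V$ be a steady state, let $v:=V/\operatorname{mid}V$, and write $S:=S(V)\le k\delta$. The leaf means $m_1,m_2$ refer to $v$.

The leaves have loadings $q_i(v)=1\mp\eta+O(\delta)$. Since $E(v)\le\epsilon'$, the center loadings $p_\nu:=q_{c_\nu}(v)$, $\nu=1,2$, satisfy

$$
\frac{1-\eta}\chi-O(\delta)\le p_\nu\le(1+\eta)\chi+O(\delta).
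$$

By (12) with $K=\chi$, both $v_{c_1}-m_1$ and $m_2-v_{c_2}$ are at least $2\delta/\chi-O(\delta^2)$. In particular, $S$ is bounded below by a positive multiple of $\delta$.

**Step 2: Each center is close to the other star's leaves.** Put $d_1:=v_{c_1}-m_2$ and $d_2:=v_{c_2}-m_1$. We have

$$
\begin{aligned}
d_1&=(v_{c_1}-v_{c_2})-(m_2-v_{c_2}),&\quad -d_1&=(m_2-m_1)-(v_{c_1}-m_1),\\
d_2&=(m_2-m_1)-(m_2-v_{c_2}),&\quad -d_2&=(v_{c_1}-v_{c_2})-(v_{c_1}-m_1).
\end{aligned}
$$

In each expression, the first bracket is at most $2S$. Step 1 and $\delta\ge S/k$ give

$$
|d_\nu|\le2S\Bigl(1-\frac1{k\chi}+O(\delta)\Bigr).
$$

Thus $|d_\nu|/(2\gamma S)$ stays below a constant smaller than $1$.

**Step 3: An indistinguishable network.** Form a tree $\mathcal N'$ by exchanging the leaves of the two centers and keeping the tie line. Give each line at $c_\nu$ the susceptance $p_\nu/(2\gamma SM)$, and define the shunts by

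$$
b_i':=\frac{q_i(v)}{v_i^2}-\sum_jb_{ij}'\Bigl(1-\frac{v_j}{v_i}\Bigr).
$$

At the leaves, $b_i'=1\mp\eta+O(\delta)$. At the centers,

$$
b_{c_\nu}'=p_\nu\Bigl(1-\frac{d_\nu}{2\gamma S}\Bigr)+O(\delta).
$$

By Step 2, all shunts are positive for small $\delta$. The two networks have the same reactive powers at $v$ by construction, and at $V$ by homogeneity. Hence $V$ is also a steady state on $\mathcal N'$.

**Step 4: A better dispatch on $\mathcal N'$.** By Step 1, we can choose $\lambda_\nu\in[1/\chi,\chi]$ such that $\lambda_\nu p_\nu$ is within $O(\delta)$ of $[1-\eta,1+\eta]$. Put $d_\nu':=d_\nu+2\gamma S(\lambda_\nu-1)$, so that $|d_\nu'|\le2\gamma\chi S$.

Let $W'$ equal $1+d_\nu'/2$ at $c_\nu$ and $1-d_\nu'/2$ at the leaves now attached to $c_\nu$. Then $S(W')\le\gamma\chi S$. On $\mathcal N'$, the leaf loadings of $W'$ are $1\mp\eta+O(\delta)$, and its center loadings are

$$
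p_\nu\Bigl(1+\frac{d_\nu'-d_\nu}{2\gamma S}\Bigr)+O(\delta)=\lambda_\nu p_\nu+O(\delta).
$$

Thus $E(W')\le\eta+O(\delta)\le\epsilon$, and $S^\star(\epsilon)\le\gamma\chi S$ on $\mathcal N'$. The assumed guarantee on $\mathcal N'$ gives $S\le k\gamma\chi S$. Since $S>0$, we obtain $k\chi\gamma\ge1$. ∎

If $\epsilon'=k_Q\epsilon$ for a fixed $k_Q\ge1$, the bound tends to $2$ as $\epsilon\to0$. No constant relaxation of the sharing tolerance therefore allows a voltage factor below two for all tolerances.

## IV. Conclusion

This paper determined how close secondary control without network data can come to the best compromise between voltage regulation and reactive power sharing in the model of [1]. With common gains, the controller of [1] attains exactly the factor pairs satisfying $2/k_V+1/k_Q\le1$. A minimax controller with the same sampling scheme converges globally and attains $(2,1)$, and no model-free controller improves its voltage factor. In this worst-case sense, one agreed scalar is as useful as centralized access to all voltages and reactive powers.

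The upper bounds rest on the homogeneity of (1) and on the fact that $Q_i$ is nonincreasing in the other voltages. Constant-power loads and angle-dependent reactive flows can break these properties, and the corresponding guarantees remain open. We have also not bounded the rate of convergence or the size of the transients.

## Appendix

### A. Supporting Lemmas

**Lemma 1.** *Let $V,W$ be profiles. If $i$ maximizes $V_i/W_i$, then $q_i(V)\ge(V_i/W_i)^2q_i(W)$. If $i$ minimizes it, the reverse inequality holds. In particular, $q_i(V)\ge r_ib_iV_i^2$ at a bus of largest voltage, and $q_i(V)\le r_ib_iV_i^2$ at a bus of smallest voltage.*

*Proof.* By (1),

$$
\frac{q_i(V)}{V_i^2}=r_i\Bigl(b_i+\sum_jb_{ij}\Bigl(1-\frac{V_j}{V_i}\Bigr)\Bigr).
$$

At a maximizer, $V_j/V_i\le W_j/W_i$ for all $j$, and at a minimizer the reverse holds. For the last statement take $W=\mathbf 1$. ∎

**Lemma 2.** *If the profiles $V,W$ have positive loadings, there are buses $m,l$ such that*

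$$
V_m\ge\frac{V_{\max}}{\rho(W)},\qquad V_l\le\rho(W)V_{\min},\qquad \rho(q(W))\ge\Bigl(\frac{\rho(V)}{\rho(W)}\Bigr)^2\frac{q_l(V)}{q_m(V)}.
$$

*Proof.* Let $m$ maximize and $l$ minimize $x_i:=V_i/W_i$. Then $x_m\ge V_{\max}/W_{\max}$ and $x_l\le V_{\min}/W_{\min}$. The first two claims follow from $V_m\ge x_mW_{\min}$ and $V_l\le x_lW_{\max}$. Lemma 1 gives

$$
\frac{q_l(W)}{q_m(W)}\ge\Bigl(\frac{x_m}{x_l}\Bigr)^2\frac{q_l(V)}{q_m(V)},
$$

and $x_m/x_l\ge\rho(V)/\rho(W)$ gives the third claim. ∎

For $\eta,\delta\in(0,1)$ and $K\ge1$, define the tree $\mathcal N(\eta,K,\delta)$ as follows. All $r_i$ equal $1$. There are two stars, with centers $c_1,c_2$ and $M:=\lceil\delta^{-2}\rceil$ leaves each. A tie line of susceptance $\delta$ joins one leaf of each star. The other susceptances are:

| | Leaf shunt | Center shunt | Each center–leaf line |
|---|---|---|---|
| Star 1 | $1-\eta$ | $\delta$ | $(1-\eta)/(2\delta M)$ |
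| Star 2 | $1+\eta$ | $(K+1)(1+\eta)$ | $K(1+\eta)/(2\delta M)$ |

Good sharing requires the lightly loaded center $c_1$ to sit above its leaves and the heavily loaded center $c_2$ to sit below its leaves. Let $m_\nu$ be the mean leaf voltage of star $\nu$. In the symbol $\mp$, the upper sign refers to star 1.

**Lemma 3.** *The following hold on $\mathcal N(\eta,K,\delta)$ as $\delta\to0$, with implied constants depending only on $K$ and $C$.*

*i) If $V_{\max}\le C$, each leaf has $q_i=(1\mp\eta)V_i^2+O(\delta)$.*

*ii) If $|V_i-1|\le C\delta$ for all $i$, then*

$$
\begin{aligned}
q_i&=1\mp\eta+O(\delta)\quad\text{at the leaves},\\
q_{c_1}&=(1-\eta)\,\frac{V_{c_1}-m_1}{2\delta}+O(\delta),\\
q_{c_2}&=(1+\eta)\Bigl(K+1-K\,\frac{m_2-V_{c_2}}{2\delta}\Bigr)+O(\delta).
\end{aligned}\tag{12}
$$

*iii) Let $W$ equal $1+\delta$ at $c_1$ and at the leaves of star 2, and $1-\delta$ elsewhere. Then $S(W)=\delta$ and $E(W)=\eta+O(\delta)$.*

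*Proof.* The lines at a leaf have total susceptance $O(\delta)$. This proves i) and the first line of (12). At the centers, (1) reads

$$
\begin{aligned}
q_{c_1}&=\delta V_{c_1}^2+(1-\eta)V_{c_1}\frac{V_{c_1}-m_1}{2\delta},\\
q_{c_2}&=(1+\eta)\Bigl((K+1)V_{c_2}^2-KV_{c_2}\frac{m_2-V_{c_2}}{2\delta}\Bigr).
\end{aligned}
$$

Under the hypothesis of ii), both fractions are bounded and $V_{c_\nu}=1+O(\delta)$, which proves the rest of (12). For $W$, both fractions equal $1$. Its loadings are thus $1-\eta+O(\delta)$ throughout star 1 and $1+\eta+O(\delta)$ throughout star 2, which proves iii). ∎

## References

[1] V. Khatana, S. Chakraborty, and M. V. Salapaka, "Large-signal stability analysis of optimization-based secondary control for distributed energy resources," arXiv:2607.18500, 2026.

[2] V. Khatana, S. Chakraborty, and M. V. Salapaka, "A plug and play distributed secondary controller for microgrids with grid-forming inverters," arXiv:2409.19866, 2024.

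[3] J. W. Simpson-Porco, Q. Shafiee, F. Dörfler, J. C. Vasquez, J. M. Guerrero, and F. Bullo, "Secondary frequency and voltage control of islanded microgrids via distributed averaging," *IEEE Trans. Ind. Electron.*, vol. 62, no. 11, 2015.

[4] J. W. Simpson-Porco, F. Dörfler, and F. Bullo, "Voltage stabilization in microgrids via quadratic droop control," arXiv:1507.00431, 2015.

[5] C. De Persis and N. Monshizadeh, "Bregman storage functions for microgrid control," arXiv:1510.05811, 2015.

[6] B. Abdolmaleki, J. W. Simpson-Porco, and G. Bergna-Diaz, "Distributed optimization for reactive power sharing and stability of inverter-based resources under voltage limits," arXiv:2302.09241, 2023.

[7] H. A. Gada and M. Ilic, "Distributed droop-free control of grid-forming inverters with dynamic line and load modeling," arXiv:2609.07777, 2026.

[8] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019.

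[9] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Trans. Autom. Control*, vol. 55, no. 9, 2010.

[10] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[11] M. Jafarian, H. Sandberg, and K. H. Johansson, "The interconnection of quadratic droop voltage controllers is a Lotka-Volterra system: implications for stability analysis," arXiv:1710.09636, 2017.

[12] P. L. Butzer and H. Berens, *Semi-Groups of Operators and Approximation*. Springer, 1967.

[13] W. M. Hirsch, H. Hanisch, and J.-P. Gabriel, "Differential equation models of some parasitic infections: methods for the study of asymptotic behavior," *Comm. Pure Appl. Math.*, vol. 38, 1985.
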